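# Competing with Polylogarithmically Many Stateful Policies: The Minimax Regret Against Oblivious Rewards Is $T/(\log T)^{1+o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit learning when the rewards are fixed in advance and the benchmark is the best of $N$ policies, each with at most $N$ internal states. Feige, Koren and Tennenholtz showed that the minimax regret has the form $T/\mathrm{polylog}\,T$ and left the exponent open between $1/4$ and $3/2$. We prove that the exponent is $1$ for all $N$ from a constant times $\log^{3/2}T$ up to $\exp((\log T)^{o(1)})$. Our main contribution is the lower bound: an oblivious environment in which $O(\log^{3/2}T)$ reactive policies force regret $\Omega(T/\log T)$. An algorithm whose regret is logarithmic in $N$ complements it.

## 1 Introduction

Guarantees for bandits with expert advice assume that the learner can always ask what a reference policy would do next. This fails as soon as a policy has memory. Consider a rule that selects tomorrow's radio channel from the throughput it measured today. After trying another channel for one day, we no longer know what the rule would have measured, so we can return to it only by guessing its state.

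Feige et al. (2017) formalized this problem. For a fixed number of policies and states, they gave an algorithm with regret $O(T\log\log T/\log^{1/4}T)$ and a lower bound of $\Omega(T/\log^{3/2}T)$. Their upper bound becomes vacuous once the number of policies reaches $\sqrt{\log T}$.

There are two obstacles to a stronger lower bound. First, a learner can compare rewards before and after a guess at about $\log T$ time scales, and keep only the rare guesses that look good at all of them. Second, an oblivious environment cannot react to this selection. Any defence must be written into the rewards beforehand, where the learner can try to detect it.

Our contributions are the following:

- an **oblivious environment** in which evidence from different time scales cancels, for every pattern of guesses;
- a **lower bound** of $\Omega(T/\log T)$ for $O(\log^{3/2}T)$ reactive policies, which grows further for larger classes;
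- an **algorithm** with regret $O(T\log N\log\log T/\log T)$.

Together these determine the exponent for polylogarithmic classes. They narrow, but do not close, the gap for classes of constant size.

## 2 Regret against stateful policies

An adversary fixes reward functions $r_1,\dots,r_T$ from a finite action set to $[0,1]$. In round $t$ the player chooses an action $A_t$ and observes only $r_t(A_t)$.

A *stateful policy* consists of a finite set of states, an initial state, an action for each state, and a rule that updates the state from the observed reward. It is *reactive* if its next action depends only on the last reward, in which case it needs one state per action. Let $A_t^\pi$ be the action of policy $\pi$ when it is followed from the first round. The regret against a known class $\Pi$ is
$$\max_{\pi\in\Pi}\sum_{t=1}^T r_t(A_t^\pi)-\mathbb E\sum_{t=1}^T r_t(A_t).$$
We write $R(T,N)$ for the largest minimax regret among classes with at most $N$ policies, $N$ states per policy and $N$ actions.

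## 3 Related work

When the advice of each policy is always available, regret of order $\sqrt T$ is attainable (Auer et al., 2002).

The closest work is that of Feige et al. (2017). For $k$ policies with $S$ states they prove the upper bound $O(\sqrt{kS}\,T\log\log T/\log^{1/4}T)$, and their lower bound uses three reactive policies. We are not aware of a published improvement of either bound. From them we take the guessing of states, the encoding of the next action in the reward, and the use of a random time scale.

Their lower bound hides a constant gap under noise generated along a tree, following Dekel et al. (2014). Hiding a constant step is also the task in private continual counting, where tree noise was recently shown to be optimal (Bairaktari et al., 2026; Harrison and Leeman, 2026). We keep the tree, but let the noise determine which policy is ahead.

Our construction uses three classical ideas: lumpability of Markov chains (Kemeny and Snell, 1960), the fact that a divergence-free flux preserves a density (see Hwang et al., 1993), and message passing on trees (Pearl, 1988).

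Our upper bound uses multiplicative weights of the kind in Cesa-Bianchi et al. (2007). It also uses the telescoping of variance over scales, as in Drucker (2013) and Feige et al. (2017).

## 4 Results

Our main result is the lower bound.

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ such that, for $T\ge C_0$ and $C_0\log^{3/2}T\le N\le T$,*
$$R(T,N)\ \ge\ c_0\,\frac{T}{\log T}\sqrt{\frac{\log N}{\log\log T}}.$$
*The bound holds for reactive policies that differ only in their first action.*

Our second result is the upper bound.

**Theorem 2.** *Let each policy in $\Pi$ have at most $S$ states, and let $H\ge2$ be an integer with $H^{2H+1}\le T$. Some player has regret at most*
$$\big(32\log(|\Pi|S)+11\big)\,T/H .$$
*In particular, $R(T,N)=O(T\log N\log\log T/\log T)$ for $N\ge2$.*

**Corollary 1.** *If $C_0\log^{3/2}T\le N\le\exp((\log T)^{o(1)})$, then $R(T,N)=T/(\log T)^{1+o(1)}$.*

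For example, with $N=\lceil\log^2T\rceil$ the minimax regret lies between constant multiples of $T/\log T$ and $T(\log\log T)^2/\log T$.

We now build the environment and prove three auxiliary lemmas. For a small absolute constant $c\in(0,1]$, fixed at the end, put
$$d=\lfloor\log_2T\rfloor,\quad m=\lceil\sqrt d\rceil,\quad h=\frac{2\pi}m,\quad \gamma=ch,\quad \rho=20h^2,\quad\lambda=1-\rho,\quad \ell=\lceil m^2/c\rceil .$$
The set of *labels* is $\Lambda=\mathbb Z_m\times\{1,\dots,\ell\}$, of size $L=m\ell$. The first coordinate $i$ of a label $x$ is its *slot*, and its *offset* is $a(x)=a_i=\gamma\cos(ih)$.

Throughout, $d$ is large and implied constants do not depend on $c$ or $d$. Thus
$$h^2=\Theta(1/d),\qquad \lambda^d=\Omega(1),\qquad m/\ell=O(ch),\qquad 1/L=O(ch^3).$$
Our functions of slots are given by smooth formulas in the angles $ih$. We write $O^*(\varepsilon)$ when such a formula and its first derivatives in the angles are $O(\varepsilon)$. Moving a slot by one then changes it by $O(\varepsilon h)$.

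Let $g(\xi)=\pi^{-2}\operatorname{sech}\xi_1\operatorname{sech}\xi_2$. This density satisfies $|\partial_bg|\le g$, and each higher derivative is $O(g)$. These properties are preserved by convolution with a probability measure. For such a density $\psi$ and $s\in\{\pm1\}^2$, put
$$\psi_s=\tfrac14\psi+\tfrac1{16}(s_1\partial_2\psi-s_2\partial_1\psi)\ \ge\ \psi/8 .$$
Then
$$\sum_s\psi_s=\psi,\qquad\sum_ss_1\psi_s=\tfrac14\partial_2\psi,\qquad\sum_ss_2\psi_s=-\tfrac14\partial_1\psi. \tag{1}$$

We also need random permutations with prescribed marginals. Let $P$ be a doubly stochastic $m\times m$ matrix with entries in $[\frac1{2m},\frac3{2m}]$. By integrality of network flows, $\ell P$ is the mean of a random integer matrix with the same row and column sums, obtained by rounding each entry up or down (Cox, 1987). Draw this matrix by a fixed measurable rule. Then draw a uniform permutation of $\Lambda$ with these slot-to-slot counts. We call the result a *$P$-permutation*.

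A $P$-permutation moves a given label from slot $i$ to slot $k$ with probability exactly $P_{ik}$. It maps one or two distinct labels to prescribed distinct labels with probability
$$\big(1+O(m/\ell)\big)\prod (P_{ik}/\ell), \tag{2}$$
with one factor per label. Its law is invariant under renaming labels within slots.

**Definition 1.** Given a density $G$ and functions $e_i^1,e_i^2$, a *transition* $(\xi,\pi_1,\pi_2)$ is generated by drawing $\xi\sim G$ and then making one of two moves.

- *Rotation*, with probability $\lambda$. Draw $s$ with probability $G_s(\xi)/G(\xi)$, and let $\pi_b$ add $s_b$ to the slot of every label.
- *Shuffle*, with probability $\rho$. Draw $b\in\{1,2\}$ uniformly, and let $\pi_b$ be a $P$-permutation with $P_{ik}=(1+e_i^b(\xi)\cos(kh))/m$. The other permutation is uniform and independent.

The *innovation* of a label $x$ is the vector $\big(\xi_b+a(\pi_bx)-\lambda a(x)\big)_{b=1,2}$.

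The first lemma makes the innovation exactly uninformative about the label. An approximate statement would not suffice, because a player can inspect up to $T$ innovations.

**Lemma 1.** *One can choose $G$ and $e_i^b$ so that the innovation has the same density $f$ for all labels. Moreover:*

- *$G$ is the convolution of $g$ with a centered probability measure supported within $O(\gamma)$ of the origin;*
- *$\sum_ie_i^b=0$ and $|e_i^b|\le\frac12$;*
- *the derivatives of $e_i^b(\xi)$ in $(ih,\xi)$ of order at most two are $O(1)$.*

*Proof.* Write $\tau_y\psi=\psi(\cdot-y)$ and $\mathbf 1=(1,1)$. When $e=0$, the innovation of a label in slot $i$ has density $\mathcal O_iG$, where
$$\mathcal O_i\psi=\lambda\sum_s\tau_{y(i+s_1,i+s_2)}\psi_s+\frac{\rho}{m^2}\sum_{k,l}\tau_{y(k,l)}\psi,\qquad y(k,l)=(a_k,a_l)-\lambda a_i\mathbf 1 .$$
Applying the identity $\tau_y\psi=\psi-\operatorname{div}\big(y\int_0^1\tau_{\theta y}\psi\,d\theta\big)$ to each term gives $\mathcal O_ig=g-\operatorname{div}J_i$.

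The shifts $y$ are $O(\gamma h)$ in the first sum and $O(\gamma)$ in the second. Hence dropping the translations $\tau_{\theta y}$ changes $J_i$ by $O(\gamma^2h^2)g$. By (1) and $a_{i\pm1}=a_i\cos h\mp\gamma\sin(ih)\sin h$, what remains is
$$\lambda(\cos h-1)a_i\,g\,\mathbf 1+\tfrac14\lambda\gamma\sin(ih)\sin h\;(-\partial_2g,\ \partial_1g).$$
The second vector field has zero divergence. Subtracting it from $J_i$, we obtain
$$\mathcal O_ig=g-\operatorname{div}F_i,\qquad |F_i^b|\le\gamma h^2g. \tag{3}$$
The derivatives of the shifts in the angle obey the same bounds as the shifts. So the derivatives of $F_i$ of order at most two are $O(\gamma h^2)g$.

We remove the remaining dependence on $i$ through the choice of $e$. With $u_1,u_2$ the coordinate vectors, define the commuting operators
$$A_b=\frac1m\sum_k\tau_{a_ku_b},\qquad C=\frac1m\sum_k\tau_{\lambda a_k\mathbf 1},\qquad \Phi_b=\frac2{\gamma m}\sum_k\cos(kh)\int_0^{a_k}\tau_{\theta u_b}\,d\theta .$$
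Each is convolution with a centered probability measure, because $\sum_k\cos^2(kh)=m/2$ and $\sum_k\cos(kh)=\sum_k\cos^3(kh)=0$. Also
$$\frac1m\sum_k\cos(kh)\,\tau_{a_ku_b}=-\frac\gamma2\,\partial_b\Phi_b .$$
A nonzero $e$ therefore adds to the innovation density the term
$$-\frac{\rho\gamma}4\,\tau_{-\lambda a_i\mathbf 1}\Big[\partial_1\Phi_1A_2(Ge_i^1)+\partial_2\Phi_2A_1(Ge_i^2)\Big]. \tag{4}$$

Put $V=A_1A_2\Phi_1\Phi_2$ and $G=CVg$, and set
$$Q_i=\frac1m\sum_j\tau_{\lambda(a_i+a_j)\mathbf 1}(F_i-F_j),\qquad Ge_i^1=-\frac4{\rho\gamma}A_1\Phi_2Q_i^1,\qquad Ge_i^2=-\frac4{\rho\gamma}A_2\Phi_1Q_i^2 .$$
Then (4) equals $V\operatorname{div}\frac1m\sum_j\tau_{\lambda a_j\mathbf 1}(F_i-F_j)$. By (3), $\mathcal O_iG=G-V\operatorname{div}CF_i$. The sum of the two is
$$f=G-V\operatorname{div}\frac1m\sum_j\tau_{\lambda a_j\mathbf 1}F_j,$$
which does not depend on $i$.

Antisymmetry in $(i,j)$ gives $\sum_iQ_i=0$, hence $\sum_ie_i^b=0$. Translations by $O(\gamma)$ change $g$ by a factor $e^{O(\gamma)}$, so $|e_i^b|\le 8h^2e^{O(\gamma)}/\rho\le\frac12$. The derivative bounds follow from those for $F_i$. ∎

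Averaging over labels shows that $f$ is centered, and its variance is $O(1)$.

**Definition 2.** A *labelled tree* is a complete binary tree of depth $d$, whose leaves are the rounds $1,\dots,2^d$, with an independent transition $(\xi_v,\pi_{v,1},\pi_{v,2})$ at each internal node $v$. The children of $v$ are $v1$ and $v2$. We draw $z_{\rm root}$ independently with density $\pi^{-1}\operatorname{sech}$ and put
$$z_{vb}=\lambda z_v+\xi_{v,b}.$$
A *track* is specified by its label at the root. If its label at $v$ is $x$, then its *value* at $v$ is $z_v+a(x)$ and its label at $vb$ is $\pi_{v,b}x$.

Take $q\le d$ independent labelled trees. An *arm* consists of one track in each tree, and its value is the sum of their values. In each round, an arm of value $u$ pays an independent bit with mean $\varphi(\nu u)$, where
$$\varphi=\tfrac12+\tfrac14\tanh,\qquad \nu=(qd)^{-1/2}.$$
In the *switching game*, the player starts on a uniform arm and sees only the bits it receives. After each round it either stays, or switches to a uniformly random other arm.

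Fix a deterministic player, a round $t$ and one of the trees. Later decisions do not affect the reward at $t$, so we may assume that the player switches right after round $t$ and never again. Let $X_1,\dots,X_{2^d+1}$ be its tracks in this tree. The switches cut this sequence into *segments*, each with one track.

For a node $v$ spanning rounds $t_1,\dots,t_2$, let $x_v,y_v$ be the labels at $v$ of $X_{t_1}$ and $X_{t_2+1}$. Put
$$\bar a_v=\tfrac12\big(a(x_v)+a(y_v)\big),\qquad U_v=z_v+\bar a_v .$$
Let $\mathcal F$ be generated by all the $U_v$, the bits received before round $t$, the other trees, and the player's tracks in those trees.

The bits determine the switching times. For fixed tracks and permutations, the map $z\mapsto U$ is a translation. By Bayes' formula, the conditional law of the segments' tracks and the permutations, given $\mathcal F$, is proportional to the product of the following factors.

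- An extra terminal above the root contributes $\operatorname{sech}(U_{\rm root}-\bar a_{\rm root})$.
- An internal node $v$ contributes the density of its transition at the given permutations and at
$$\xi_b=D_b-\bar a_{vb}+\lambda\bar a_v,\qquad D_b=U_{vb}-\lambda U_v. \tag{5}$$
- A leaf $v$ before round $t$ contributes the probability of its bit when the track has value $U_v+\frac12(a(x_v)-a(y_v))$.
- A leaf followed by a switch also contributes the indicator that the new arm differs from the old one. Given $\mathcal F$, this is either $1$ or $\mathbb I[x_v\ne y_v]$.

Call a node *active* if one of its leaves is followed by a switch. In an inactive subtree $x_v=y_v$ everywhere, so the leaf factors are constants. Summing over its permutations from the bottom up gives the constant $f(D)$ at each internal node, by Lemma 1. We can therefore discard all factors in inactive subtrees.

If $x_v,y_v$ have slots $i,j$, put
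$$\Gamma_v=\exp\big(2c(\sin jh-\sin ih)\big).$$
This equals $1$ at inactive nodes. Multiply the factor of each active internal node by $\Gamma_{v1}\Gamma_{v2}/(\Gamma_vG(D))$, that of each active leaf by $1/\Gamma_v$, and that of the root terminal by $\Gamma_{\rm root}$. The product changes only by a constant.

The edge above an active node $v$ separates the factors into two groups, which interact only through $(x_v,y_v)$. The *message* from one side is the product of its factors, summed over its permutations and averaged over the tracks that occur only on that side. Since the permutations are bijections, we may specify a track by its label at any convenient node.

By induction from the terminals, a message depends only on the two slots and on whether the two labels coincide. We write $M(i,j)$ for its value at distinct labels and $M^\circ(i)$ for its value at equal labels.

**Definition 3.** A message is *$\Delta$-flat* if $M>0$, moving either slot by one changes $\log M$ by at most $\Delta ch$, and $M^\circ(i)\le\Delta M(i,i)$ for all $i$.

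**Lemma 2.** *There is an absolute constant $C_1$ such that the following holds for $2\le\Delta\le1/c$. If the messages entering an active internal node along all but one of its active edges are $\Delta$-flat, then the message leaving along the remaining edge is $(1+C_1h^2)\Delta$-flat.*

*Proof.* Normalize each incoming message by $M(0,0)=1$. Its values at distinct labels are then $1+O(\Delta c)$ and bounded below by a constant. Its values at equal labels are $O(\Delta)$.

If both children are active, three segments meet at the node: the first one, the one shared by the children, and the last one. Two of them lie on the outgoing edge, and the third is averaged. If one child is inactive, the shared segment is the first or the last one, and there is a single incoming message.

Write the outgoing message as $\lambda\,\mathrm{Rot}+\rho\,\mathrm{Sh}$, according to the move.

*Rotations.* Let $i,k,j$ be the slots at $v$ of the first, shared and last segments. From (5) and the definition of $\Gamma$,
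$$\xi=D+\tfrac12(a_j-a_k,\ a_i-a_k)+O^*(ch^2),$$
$$\log\frac{\Gamma_{v1}\Gamma_{v2}}{\Gamma_v}=2s_1(a_k-a_i)+2s_2(a_j-a_k)+O^*(ch^2).$$
Both formulas remain valid if the slots are read at a child of $v$, since this changes each offset by $O^*(ch^2)$. We read them on the outgoing edge.

The rotation $s$ has weight $w_s=G_s(\xi)\Gamma_{v1}\Gamma_{v2}/(\Gamma_vG(D))$. By (1), the first-order term in the expansion of $G(D)\sum_sw_s$ is
$$\tfrac12(a_j-a_k)\partial_1G+\tfrac12(a_i-a_k)\partial_2G+\tfrac12(a_k-a_i)\partial_2G-\tfrac12(a_j-a_k)\partial_1G=0,$$
with derivatives evaluated at $D$. Hence, uniformly in $D$,
$$w_s=\frac{G_s(D)}{G(D)}+O^*(ch),\qquad\sum_sw_s=1+O^*(ch^2). \tag{6}$$

Let $Y_s$ be the product of the incoming functions $M$ at the rotated slots. At distinct outgoing labels, $\mathrm{Rot}$ equals $\sum_sw_sY_s$, averaged over the third slot if there is one, up to an error $O(\Delta/L)=O(\Delta ch^3)$. The error accounts for the third label coinciding with one of the other two. In particular, $\mathrm{Rot}$ is bounded below by a constant.

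Move one outgoing slot by one, and mark the new quantities with primes. This slot occurs in exactly one argument of one incoming message, so $Y_s'\le e^{\Delta ch}Y_s$. The four numbers $Y_s$ are $O(1)$ and differ from each other by $O(\Delta ch)$. By (6),
$$\sum_s(w_s'-w_s)Y_s=O(ch^3)+O(ch^2)\,O(\Delta ch)=O(ch^3).$$
Therefore
$$\mathrm{Rot}'\le e^{\Delta ch}\,\mathrm{Rot}+O(\Delta ch^3). \tag{7}$$

*Shuffles.* Again let the outgoing labels be distinct. Fix the labels at $v$ of the segments meeting there, and the labels $x_{vb},y_{vb}$ at both children. These determine $\xi$. Now sum over the permutations using (2). The result is
$$\mathrm{Sh}=\operatorname{avg}[KY]+O(m/\ell+\Delta/L).$$
The average is over independent uniform values of all these slots except the two outgoing ones. Here $Y$ is the product of the incoming functions $M$, and
$$K=K_0(\xi)\,\frac{G(\xi)\Gamma_{v1}\Gamma_{v2}}{G(D)\Gamma_v},\qquad K_0(\xi)=\frac12\sum_{b=1}^2\prod\big(1+e^b_{i'}(\xi)\cos k'h\big).$$
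The product runs over the one or two segments defining $(x_{vb},y_{vb})$, and $i',k'$ are a segment's slots at $v$ and at $vb$.

In each factor of that product at least one of $i',k'$ is averaged. Since $\sum_{i'}e_{i'}^b=0$ and $\sum_{k'}\cos k'h=0$, we have $\operatorname{avg}K_0(D)=1$. Lemma 1 gives $K_0(D)=O^*(1)$ and $K-K_0(D)=O^*(c)$. Finally, $Y=1+O(\Delta c)$ does not involve the outgoing slots. Thus
$$\operatorname{avg}[KY]=1+\operatorname{avg}\big[K_0(D)(Y-1)+(K-K_0(D))Y\big]=1+O^*(\Delta c),$$
and $\mathrm{Sh}'\le\mathrm{Sh}+O(\Delta ch)$.

Since $\rho=O(h^2)$, this bound and (7) give $M'\le e^{\Delta ch}M+O(\Delta ch^3)$ for the outgoing message, for a move in either direction. As $M$ is bounded below, $\log M$ changes by at most $(1+O(h^2))\Delta ch$.

*Equal labels.* With one incoming message, $\mathrm{Rot}^\circ(i)\le\Delta\,\mathrm{Rot}(i,i)$ term by term. With two, $\mathrm{Rot}^\circ(i)\le\mathrm{Rot}(i,i)+O(\Delta^2/L)$. In both cases (2) gives $\mathrm{Sh}^\circ=O(\Delta+\Delta^2/L)$. Since $\Delta/L=O(h^3)$, we obtain $M^\circ(i)\le(1+O(h^2))\Delta M(i,i)$. ∎

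**Lemma 3.** *If $c$ is below an absolute constant, the player's offset in round $t$ satisfies $|\mathbb E[a(x_t)\mid\mathcal F]|=O(c\gamma)$.*

*Proof.* At an active leaf or at the root terminal, moving a slot changes the logarithm of the factor by at most $2ch+O(\gamma h)$. Also $M^\circ(i)$ is $0$ or $M(i,i)$. So these messages are $3$-flat.

Pass messages towards the leaf $t$. Every path to it has at most $2d$ internal nodes, and
$$3(1+C_1h^2)^{2d}\le\Delta_*:=3e^{8\pi^2C_1}.$$
For $c\le1/\Delta_*$, Lemma 2 shows that all these messages are $\Delta_*$-flat.

The conditional law of $(x_t,y_t)$ is proportional to the product of the two messages on the edge above leaf $t$. Hence each slot of $x_t$ has conditional probability $(1+O(c))/m$. Since $\sum_ia_i=0$, the claim follows. ∎

*Proof of Theorem 1.* We first analyze the switching game. Let $Z_t$ be the sum of the variables $z_t$ over the $q$ trees, and put
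$$\varepsilon=\nu q\gamma=\gamma\sqrt{q/d}\le c.$$
For each tree, $Z_t+\bar a_t$ is measurable with respect to the corresponding $\mathcal F$. Lemma 3 therefore gives
$$\big|\mathbb E[a(x_t)\varphi'(\nu Z_t)]\big|=O(c\gamma+\nu\gamma^2).$$
Expanding $\varphi$ and summing over the trees, we find that the player's expected bit in round $t$ is at most
$$\mathbb E\varphi(\nu Z_t)+O(c\varepsilon). \tag{8}$$
By averaging, the same bound holds for randomized players.

Now fix an arm, and let $\alpha$ be the sum of its offsets at the roots. By Lemma 1 its innovations are independent with density $f$. Its value in round $t$ is thus distributed as $W_t+\lambda^d\alpha$, where the law of $W_t$ does not depend on the arm and $\mathbb EW_t^2=O(qd)$. In particular, $\mathbb E\varphi'(\nu W_t)=\Omega(1)$.

The offsets average to zero over all arms, both at the root and at the leaf. Computing the average expected bit in these two ways gives
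$$\mathbb E\varphi(\nu W_t)=\mathbb E\varphi(\nu Z_t)+O(\varepsilon^2).$$
An arm $x^*$ with all root slots equal to $0$ consequently has expected bit
$$\mathbb E\varphi(\nu W_t+\lambda^d\varepsilon)\ge\mathbb E\varphi(\nu Z_t)+\Omega(\varepsilon)-O(c\varepsilon).$$
Fix $c$ small enough that this exceeds (8) by $\Omega(\varepsilon)$. With $c$ now fixed, $L=O(d^{3/2})$ and $\varepsilon=\Theta(\sqrt q/d)$.

It remains to realize the game by reactive policies. Take $q=\lfloor\log N/\log L\rfloor$, which lies in $[1,d]$ when $C_0$ is large, and let $n=L^q\le N$. Draw independent uniform bijections $\sigma_t$ from the arms to the actions $\{0,\dots,n-1\}$. If $\chi_t(x)$ is the bit of arm $x$, set
$$r_t(\sigma_t(x))=\tfrac12\big(\chi_t(x)+\sigma_{t+1}(x)/n\big),\qquad t\le2^d,$$
and let all later rewards be zero. Everything is drawn before play begins.

A fixed reactive rule decodes $\sigma_{t+1}(x)$ from the reward and plays it. Its $n$ possible first actions give $n$ policies, one of which follows $x^*$.

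A player who takes the decoded action stays on its arm, and any other action leads to a uniformly random other arm. The decoded numbers are uniform and independent of the trees, the bits and the earlier play. They therefore act as private randomness, and they add the same expected reward for the player and for $x^*$.

The regret, averaged over the environment, is thus $\Omega(2^d\varepsilon)=\Omega(T\sqrt q/\log T)$, and some fixed reward sequence attains this. Since $q=\Omega(\log N/\log\log T)$, the theorem follows. ∎

The upper bound rests on an elementary inequality.

**Lemma 4.** *For $x,y,w\in[1,2]$,*
$$16\,y\log\Big(1+\tfrac1{16}\log\frac wx\Big)\ge w-x-2(y-w)^2 .$$

*Proof.* Put $s=1-x/w\in[-1,\frac12]$ and $\theta=\log(w/x)=-\log(1-s)$. On this interval $\theta\ge s+s^2/4$ and $\theta^2\le2s^2$. Using $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, we get $16\log(1+\theta/16)\ge s+s^2/8$. The left side of the claim is therefore at least
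$$ws+(y-w)s+s^2/8\ \ge\ w-x-2(y-w)^2.\qquad∎$$

*Proof of Theorem 2.* A *configuration* is a policy together with a state. It is *correct* if it is the best policy in its true current state. A player who follows a correct configuration keeps it correct and receives the best policy's rewards.

Partition time into nested blocks, those of level $j\le H$ having length $H^{2j}$. The leftover rounds cost at most $H^{2H}\le T/H$. For each block $J$ we define a *sampler*, which plays during $J$ and ends with a configuration. Let $p(J)$ be the probability that this configuration is correct. At level $0$ the sampler plays a fixed action and guesses uniformly, so $p\ge1/(|\Pi|S)$.

Let $J$ have children $I_1,\dots,I_{H^2}$. Choose a uniform residue modulo $H$, and make a *trial* at each of the $H$ indices $i$ with that residue. A trial runs the sampler of $I_i$ and follows the result for the next $H-1$ children, or until $J$ ends. A fixed action is played before the first trial.

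For $i\le H^2-H$, let $x_i$ be one plus the average reward on these $H-1$ children, and put
$$\omega_i=1+\tfrac1{16}\log(x_i/x_{i-H}),$$
where $x_i=2$ for $i\le0$. The last trial has $\omega_i=1$. By telescoping, the weights of the trials sum to at most $H$.

The sampler of $J$ draws a uniform threshold in $[0,H]$. Once the accumulated weight reaches it, the sampler makes no more trials and follows its current configuration to the end of $J$. If the threshold is never reached, it returns the last trial's configuration. Thus, given the outcomes of an uninterrupted run, trial $i$ is retained with probability at least $\omega_i/H$.

The player chooses $j\in\{1,\dots,H\}$ uniformly and makes *all* the trials in every block of level $j$.

Let $y_i$ and $y_J$ be one plus the best policy's average reward on $I_i$ and on $J$. Let $v_J$ be the variance of the $y_i$, and let $w_i$ be the mean of $y_{i+1},\dots,y_{i+H-1}$. A correct trial has $x_i=w_i$. Write $\omega_i^*$ for the weight $\omega_i$ with $x_i$ replaced by $w_i$. Expectations with index $i$ are conditional on the residue of $i$ being chosen.

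The rewards are oblivious, so different trials are independent, and
$$p(J)\ge H^{-2}\sum_ip(I_i)\,\mathbb E\omega_i^*.$$
Apply Jensen's inequality with weights $y_i/(H^2y_J)$, and use $H^{-2}\sum_iy_i\log(y_i/y_J)\le v_J$. For $\Psi(J)=16y_J\log p(J)$ this gives
$$\Psi(J)-H^{-2}\sum_i\Psi(I_i)\ge H^{-2}\sum_i16y_i\,\mathbb E\log\omega_i^*-16v_J .$$
In the next two displays, sums over $i$ that involve $w_i$ or $x_i$ run over $i\le H^2-H$. We have
$$\sum_i(y_i-w_i)^2\le4H^2v_J,\qquad\sum_i(\mathbb Ex_{i-H}-\mathbb Ex_i)\le H .$$
Lemma 4 now yields
$$\Psi(J)-H^{-2}\sum_i\Psi(I_i)\ge\delta_J-\frac1H-24v_J,\qquad \delta_J=H^{-2}\sum_i(w_i-\mathbb Ex_i). \tag{9}$$

When all trials are made, the scored stretches cover $(H-1)^2$ of the $H^2$ children. The expected regret per round on $J$ is therefore at most $(1-1/H)\delta_J+2/H\le\delta_J+3/H$.

Average (9) over the blocks of each level and sum over the levels. The potential telescopes, with $\Psi\le0$ at the top and $\Psi\ge-32\log(|\Pi|S)$ at the bottom. By the law of total variance, the averages of $v_J$ sum to at most $\frac14$. The regrets per round of the $H$ levels thus sum to at most $32\log(|\Pi|S)+6+4$. Dividing by $H$ and adding the leftover rounds proves the bound. The largest admissible $H$ is of order $\log T/\log\log T$. ∎

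## 5 Illustration

This section explains the construction informally, for a single tree.

With a constant gap $\gamma$ and noise of unit size, each time scale contributes up to about $\gamma$ to the log-likelihood ratio of a guess. A player who keeps only favourable guesses collects about $\gamma d$. The adversary is then limited to $\gamma\approx1/d$, which gives a gap of $d^{-3/2}$ after the rewards are rescaled.

In our environment, the noise that favours a guess also rotates the slots. Along a uniformly favourable branch, the evidence resembles $\gamma\sum_j\cos(\theta+jh)$, which is $O(\gamma/h)$ however many scales are inspected. Along a typical branch the rotations form a random walk of total size $h\sqrt d=O(1)$, so the best policy keeps a constant fraction of its advantage. This permits $\gamma\approx d^{-1/2}$ and a rescaled gap of $1/d$.

## 6 Discussions

Theorem 1 also limits what can be proved for small classes. Suppose $R(T,N)\le F(N)\,T/\log^\alpha T$ for all $N$ and $T$, with $\alpha>1$. Taking $\log T$ to be a small multiple of $N^{2/3}$ gives $F(N)=\Omega(N^{2(\alpha-1)/3})$. An algorithm that matches the exponent $3/2$ of Feige et al. must therefore pay a factor $\Omega(N^{1/3})$. Among bounds with subpolynomial dependence on $N$, every exponent below $1$ is attainable and none above $1$ is.

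The construction needs about $\sqrt{\log T}$ slots to make the rotations small, so it does not apply to constant $N$. In that case our results place the exponent between $1$ and $3/2$. We have made no attempt to optimize constants, and $c_0$ is extremely small.

## 7 Conclusion and possible extensions

We determined the minimax regret against polylogarithmically many stateful policies, starting at order $\log^{3/2}T$, up to a factor $O((\log\log T)^2)$. The lower bound uses only rewards fixed in advance and policies that remember one observation.

The $\ell$ labels per slot serve only to make coincidences between tracks negligible, so a finer analysis might lower the threshold on $N$. For much larger classes, our two bounds differ by about $\sqrt{\log N}$, a gap that we do not close here.
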